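\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue,linkcolor=blue}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\numberwithin{equation}{section}

\begin{document}

\title{Uniqueness and absence of sustained oscillations in a mean field game of identical excitatory neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the neuronal synchronization game of Bo, Yang and Wang can generate a rhythm when its synapses are nonlinear. For identical neurons with a compactly supported initial law, we prove that it cannot if the connection strength is Lipschitz and nondecreasing, however steep. The mean field equilibrium is then unique on every finite horizon, and the Wasserstein length of its path is controlled by the amplitude of the mean potential, uniformly in the horizon. If the connection strength is also bounded, there is a unique infinite-horizon equilibrium, and it converges to a stationary one. There may be arbitrarily many stationary equilibria, and an explicit scalar differential equation decides which isolated ones attract. Without monotonicity, both periodic and multiple equilibria occur. For bounded nondecreasing synapses, we also construct approximate Nash equilibria of the $n$-neuron game on $[0,T]$ with error $O((1+T)n^{-1/2})$.
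\end{abstract}

\section{Introduction}

A basic question about any model of a neuronal population is whether it can oscillate. In the stochastic networks of \cite{GL13}, \cite{DG15} and \cite{FL16}, a spike resets the potential of one neuron and raises the potentials of the others. For mean field limits of this kind, \cite{CTV20} prove convergence to a stationary state when the coupling is weak. At stronger coupling, \cite{CTV21} obtain periodic solutions through a Hopf bifurcation. In those works the neurons are uncontrolled, and their firing rates depend on their potentials.

\cite{BYW24} let the neurons play a game. Spikes arrive at a constant rate, and each neuron steers its potential toward the population average, with a quadratic cost of the type used by \cite{CFS15}. A connection strength function $\phi$ converts the potential released in a spike into input for the other neurons. The authors write the consistency conditions in terms of $\phi$ and treat affine $\phi$, for which the conditions close on the mean potential. An affine synapse has no threshold and does not saturate. With either feature, the conditions involve the whole law of the potential, and the network can have many stationary states. The neurons also anticipate, so the expectation of a rhythm, or of a switch between states, might be self-fulfilling.

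The theory of mean field games (MFGs), initiated by \cite{HM06} and \cite{LL07}, suggests that this should happen at strong coupling. Synchronization games undergo phase transitions (\cite{YM12}, \cite{CCS23}). In the two-state game of \cite{HS24}, strong coupling produces multiple equilibria under a discounted cost and periodic equilibria under an ergodic cost. See also \cite{BF19} and \cite{C19}. The general results we know on uniqueness or long-time convergence rely on monotonicity in the measure variable (\cite{CL12}, \cite{GM23}), on a small departure from it (\cite{CP21}), or on a potential structure (\cite{H26}). Order methods, as in \cite{DF21} and \cite{BR25}, produce extremal equilibria, which may be distinct.

In this paper, we show that neither rhythms nor self-fulfilling switches occur when the neurons are identical and $\phi$ is Lipschitz and nondecreasing. We call such synapses excitatory. No smallness is required of $\phi$ or of the horizon. For a compactly supported initial law, the equilibrium is unique on each finite horizon (Theorem~\ref{thm:unique}). Our main estimate, Theorem~\ref{thm:length}, bounds the Wasserstein length of the equilibrium path by $C(1+\sup|m|)$, where $m$ is the mean potential and $C$ is independent of the horizon. For bounded $\phi$, the infinite-horizon equilibrium exists and converges. A scalar equation $\dot x=F(x)$ then identifies the attracting isolated stationary states, as well as the state reached from rest (Theorem~\ref{thm:select}). Proposition~\ref{prop:sharp} shows that monotonicity cannot be dropped. We do not treat neurons with different parameters, and we leave the case of nonincreasing $\phi$ open.

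The proofs rest on two properties of the model. First, the equilibrium system preserves order when it is solved forward in time, adjoint variable included. Uniqueness then follows by the classical shooting method and the comparison principle for cooperative systems (\cite{S95}). Sign conditions play a similar role for scalar forward-backward equations in \cite{MW15}. Second, the derivative of the total drive $y$ received by a neuron is, up to boundary terms, a positive mixture of the differences $y(t)-y(s)$ over both past and future times $s$. For delay equations, structures of this kind are known to lead to asymptotic constancy (\cite{CY73}, \cite{AH83}). To handle the future terms and obtain a bound on the total variation, we enclose the mixture between four scalar envelopes. This step is in the spirit of the extremal operators of \cite{CS09}.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:MFE} solves the consistency conditions. Section~\ref{sec:long} treats the long-time behavior. Section~\ref{sec:nash} returns to the finite network. Appendix~\ref{sec:app} contains the a priori bounds and the counterexamples.

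\section{The Model}\label{sec:model}

Let $\nu$ be a finite nonzero measure on $(0,1]$ and put $\nu_j:=\int z^j\nu(dz)$, so that $0<\nu_2\le\nu_1$. On a filtered probability space, let $N^1,\dots,N^n$ be independent Poisson random measures with intensity $\nu(dz)dt$. Following \cite{BYW24}, the potential of neuron $i$ starts from $u_i$ and obeys
\begin{equation}\label{ndyn}
dU^i_t=\big[-a(U^i_t-\bar U_t)+c\theta^i_t\big]dt-\int zU^i_{t-}N^i(dt,dz)+\frac1n\sum_{j\ne i}\int\phi(zU^j_{t-})N^j(dt,dz),
\end{equation}
where $\bar U:=\frac1n\sum_jU^j$. The control $\theta^i$ belongs to the set $\mathcal A$ of progressively measurable processes with $\|\theta\|^2:=\E\int_0^T\theta_t^2dt<\infty$. Neuron $i$ minimizes $J_i(\boldsymbol\theta):=\mathcal J(\theta^i,U^i-\bar U)$, where
\begin{equation}\label{cost}
\mathcal J(\theta,X):=\E\left[\int_0^T\big(\theta_t^2+\rho\theta_tX_t+\beta X_t^2\big)dt+\gamma X_T^2\right].
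\end{equation}
The parameters $a,c,\beta,\gamma,\rho>0$ are common to all neurons, and $\rho^2<4\beta$. The function $\phi$ is always Lipschitz. Our main results use the following condition.

\begin{assumption}\label{A}
The connection strength $\phi:\R\to\R$ is Lipschitz and nondecreasing.
\end{assumption}

We put
\[
\psi(x):=\int\phi(zx)\nu(dz),\qquad a_0:=a+\frac{\rho c}2,\qquad \alpha:=a_0+\nu_1,\qquad \beta_0:=\beta-\frac{\rho^2}4,
\]
and let $L$ be the Lipschitz constant of $\psi$. Fix an arbitrary $K>0$. Initial laws are taken in the set $\mathcal P_K$ of probability measures on $[-K,K]$, and $W_1$ denotes the Wasserstein distance. Constants $C$ may change from line to line. They depend only on $a,c,\beta,\gamma,\rho,\nu,\phi$ and $K$, and never on $T$, $n$ or the initial law.

\section{Mean Field Equilibrium}\label{sec:MFE}

Let $N$ be a copy of $N^1$, and let $U_0\sim\mu_0\in\mathcal P_K$ be independent of $N$. Given a continuous mean potential $m$ and a continuous synaptic input $I$, the representative neuron minimizes $\mathcal J(\theta,U-m)$ subject to
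\begin{equation}\label{rep}
dU_t=\big[-a(U_t-m(t))+I(t)+c\theta_t\big]dt-\int zU_{t-}N(dt,dz).
\end{equation}

\subsection{The best response solution}

This is the linear-quadratic problem considered in Lemma 3.1 of \cite{BYW24}. We record its solution in a form that does not involve $m'$.

\begin{lemma}\label{lem:best}
For $T<\infty$, the unique optimal control is the feedback given by
\begin{equation}\label{feedback}
c\theta^*(t,x)=-\frac{\rho c}2(x-m(t))-P(t)x+h(t),
\end{equation}
where
\begin{align}
P'&=P^2+(2\alpha-\nu_2)P-c^2\beta_0,& P(T)&=c^2\gamma,\label{P}\\
h'&=(\alpha+P)h+P(a_0m+I)-c^2\beta_0m,& h(T)&=c^2\gamma\, m(T).\label{h}
\end{align}
The function $P$ stays between $c^2\gamma$ and the positive root $\bar P$ of the right side of \eqref{P}, and
\begin{equation}\label{Pdecay}
|P(t)-\bar P|+|P'(t)|\le Ce^{-(2\alpha-\nu_2)(T-t)},\qquad\text{where }2\alpha-\nu_2>\alpha.
\end{equation}
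\end{lemma}

\begin{proof}
The assertions on $P$ follow from $(P-\bar P)'=(P+\bar P+2\alpha-\nu_2)(P-\bar P)$. With $\vartheta:=\theta+\frac\rho2(x-m)$, the running cost is $\vartheta^2+\beta_0(x-m)^2$ and the drift is $-a_0(x-m)+I+c\vartheta$. The HJB equation is therefore
\[
V_t+\big(I-a_0(x-m)\big)V_x-\frac{c^2}4V_x^2+\beta_0(x-m)^2+\int\big(V(t,x-zx)-V(t,x)\big)\nu(dz)=0,
\]
with $V(T,x)=\gamma(x-m(T))^2$. Insert $V=c^{-2}(Px^2-2hx)+V_0(t)$. The terms in $x^2$ and $x$ give \eqref{P} and \eqref{h}, and the remaining terms determine $V_0$. By It\^o's formula,
\[
\mathcal J(\theta,U-m)=\E V(0,U_0)+\E\int_0^T|\theta_t-\theta^*(t,U_t)|^2dt,\qquad\theta\in\mathcal A,
\]
which proves the lemma.
\end{proof}

If $m$ and $I$ are bounded on $[0,\infty)$, then \eqref{feedback} converges as $T\to\infty$. In the limit, $P\equiv\bar P$ and $h$ is the unique bounded solution of the differential equation in \eqref{h}. We take this limit as the best response for $T=\infty$. In that case, $[0,T]$ means $[0,\infty)$ and $e^{-\alpha(T-t)}$ means $0$.

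\begin{definition}[Mean Field Equilibrium]
Let $T\le\infty$. A pair $(m,I)$ of bounded continuous functions on $[0,T]$ is an equilibrium if the solution of \eqref{rep} under the best response satisfies
\begin{equation}\label{consistency}
m(t)=\E U_t,\qquad I(t)=\E\psi(U_t),\qquad t\in[0,T].
\end{equation}
We write $\mu_t$ for the law of $U_t$, and call the equilibrium stationary or periodic if $t\mapsto\mu_t$ is so.
\end{definition}

For $T<\infty$ and $\mu_0=\delta_u$, these are the consistency conditions of the conditional mean field equilibrium in \cite{BYW24}.

\subsection{The fixed point problem}

\begin{theorem}\label{thm:unique}
Let Assumption~\ref{A} hold and let $\mu_0\in\mathcal P_K$.
\begin{itemize}
\item[{\rm(i)}] There is exactly one equilibrium for each $T<\infty$, and at most one for $T=\infty$.
\item[{\rm(ii)}] If $\phi$ is bounded, the equilibrium for $T=\infty$ exists and satisfies $|m|\le C$. It is the limit of the finite-horizon equilibria and depends continuously on $\mu_0$, in both cases locally uniformly in time.
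\end{itemize}
\end{theorem}

For affine $\phi$, \cite{BYW24} argue by contraction on successive short intervals. Their map depends on the values of $m$ up to time $T$, so it is not clear that the local solutions can be joined. We do not use that argument. Instead, we set $\kappa(t):=a_0+P(t)$ and consider, for $\xi\in\R$, the initial value problem
\begin{equation}\label{forward}
\left\{
\begin{aligned}
dU_t&=\big(y(t)-\kappa(t)U_t\big)dt-\int zU_{t-}N(dt,dz),\\
b'&=\alpha b+\nu_2Pm,\qquad b(0)=\xi,\\
y&=\kappa m+b+I,\qquad m(t)=\E U_t,\qquad I(t)=\E\psi(U_t).
\end{aligned}\right.
\end{equation}
We call $y$ the drive. Taking expectations gives
\begin{equation}\label{mean}
m'=y-(\alpha+P)m=-\nu_1m+b+I.
\end{equation}
Let $\Pi_{s,t}$ be the product of the factors $1-z$ over the atoms of $N$ with times in $(s,t]$. The first equation of \eqref{forward} is equivalent to
\begin{equation}\label{Uy}
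U_t=e^{-\int_0^t\kappa}\,\Pi_{0,t}U_0+\int_0^te^{-\int_s^t\kappa}\,\Pi_{s,t}\,y(s)ds.
\end{equation}
The next two lemmas do not require $\phi$ to be monotone.

\begin{lemma}\label{lem:forward}
System \eqref{forward} has a unique solution with continuous drive. The functions $y,m,I,b$ depend continuously on $(\xi,P,\mu_0)$, locally uniformly in time. Equilibria correspond bijectively to the values of $\xi$ for which $b(T)=0$ if $T<\infty$, and to those for which $m,I,b$ are bounded if $T=\infty$.
\end{lemma}

\begin{proof}
For continuous $y$, let $U^y$ be given by \eqref{Uy}. Then \eqref{forward} reads $y=\Phi_\xi y$, where
\begin{equation}\label{Phi}
\Phi_\xi y(t):=\kappa(t)\E U^y_t+\E\psi(U^y_t)+e^{\alpha t}\xi+\nu_2\int_0^te^{\alpha(t-s)}P(s)\E U_s^y\,ds.
\end{equation}
On a bounded interval, $|\Phi_\xi y(t)-\Phi_\xi\tilde y(t)|$ is at most a constant times $\int_0^t|y-\tilde y|$. Hence the Picard iterates converge to a unique fixed point. Continuous dependence follows from Gronwall's lemma, after coupling the initial values optimally in $L^1$.

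Put $b:=h-Pm$. Under \eqref{feedback}, equation \eqref{rep} becomes the first equation of \eqref{forward} with $y=\kappa m+b+I$. If \eqref{consistency} holds, then so does \eqref{mean}. Together with \eqref{P}, this gives
\[
h'-(\alpha+P)h-P(a_0m+I)+c^2\beta_0m=b'-\alpha b-\nu_2Pm.
\]
Thus the equation for $h$ is equivalent to the equation for $b$, and the terminal or boundedness condition on $h$ becomes the stated condition. Finally, \eqref{mean} recovers $\xi$ from $(m,I)$.
\end{proof}

The proof of the following bounds is in the appendix.

\begin{lemma}\label{lem:bounds}
For any equilibrium, put $M:=1+\sup_{[0,T]}|m|$. Then
\begin{itemize}
\item[{\rm(i)}] $|U_t|+|I(t)|+|b(t)|+|y(t)|+|m'(t)|\le CM$ almost surely;
\item[{\rm(ii)}] $M\le C$ if $\phi$ is bounded and $T<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
The kernel in \eqref{Uy} is nonnegative, $\kappa$ and $P$ are positive, and $\psi$ is nondecreasing. Hence $\Phi_\xi y$ is nondecreasing in both $\xi$ and $y$. Comparing the Picard iterates started from $0$, we see that $y$, and therefore $m$, is nondecreasing in $\xi$. The equation for $b$ then yields
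\begin{equation}\label{shoot}
b(t;\xi_2)-b(t;\xi_1)\ge e^{\alpha t}(\xi_2-\xi_1),\qquad\xi_2\ge\xi_1.
\end{equation}
For $T<\infty$, the continuous map $\xi\mapsto b(T;\xi)$ is thus a bijection of $\R$. For $T=\infty$, at most one $\xi$ gives a bounded $b$. This proves (i).

If $\phi$ is bounded, Lemma~\ref{lem:bounds} bounds $m,I,b$ uniformly in $T<\infty$ and in $\mu_0$. In particular, the corresponding values $\xi_T$ are bounded. Since $P\to\bar P$ locally uniformly, Lemma~\ref{lem:forward} shows that every limit point of $\xi_T$ gives an infinite-horizon equilibrium with the same bounds. By (i), there is only one limit point. The same argument, applied to a convergent sequence of initial laws, shows that $\xi$ and hence $y,m,I,b$ are continuous in $\mu_0$.
\end{proof}

\section{Long-Time Behavior}\label{sec:long}

We first describe the stationary equilibria. Put
\[
\bar\kappa:=a_0+\bar P,\qquad\lambda:=\bar\kappa+\nu_1,\qquad G_\tau:=e^{-\bar\kappa\tau}\Pi_{0,\tau},\qquad Z:=\lambda\int_0^\infty G_\tau d\tau.
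\]
Since $\E G_\tau=e^{-\lambda\tau}$, we have $\E Z=1$. Also, $0<Z\le\lambda/\bar\kappa$. Let $\varrho_x$ be the law of $xZ$, and define
\begin{equation}\label{F}
F(x):=\E\psi(xZ)-\Big(\nu_1+\frac{\nu_2\bar P}\alpha\Big)x.
\end{equation}
Reversing time on $[0,t]$ preserves the law of $N$. Moreover, $\lambda\int_t^\infty G_\tau d\tau$ is $G_t$ times a copy of $Z$ that is independent of $N$ on $[0,t]$. When $P\equiv\bar P$ and $\mu_0=\varrho_{x_0}$, formula \eqref{Uy} therefore shows that $U_t$ has the law of
\begin{equation}\label{special}
\int_0^tG_\tau\,y(t-\tau)d\tau+\lambda x_0\int_t^\infty G_\tau d\tau.
\end{equation}
In particular, the drive $y\equiv\lambda x$ preserves $\varrho_x$. With $b\equiv-\nu_2\bar Px/\alpha$, it solves \eqref{forward} exactly when $F(x)=0$. So every zero $x$ of $F$ gives a stationary equilibrium $\varrho_x$.

There can be arbitrarily many zeros. Let $\sigma(x):=\min\{(x-1)_+,1\}$. Choose $x_1>0$ and then $H>0$ so that $F(x_1)>0$ for $\phi=H\sigma$. For $\phi(x)=H\sum_{j=1}^JR^j\sigma(x/R^j)$ and $1\le j\le J$, we get $F(R^jx_1)>0$. At $x=R^j\bar\kappa/\lambda$, only the terms of index below $j$ contribute, so $F(x)<0$ if $R$ is large. Thus $F$ has at least $J$ zeros.

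Write $\operatorname{Len}(\mu):=\sup\sum_kW_1(\mu_{t_k},\mu_{t_{k+1}})$, where the supremum is over finite increasing sequences in $[0,T]$. The main results are the following.

\begin{theorem}\label{thm:length}
Let Assumption~\ref{A} hold. For every $T\le\infty$ and every equilibrium with $\mu_0\in\mathcal P_K$,
\begin{equation}\label{main}
\operatorname{Len}(\mu)+\int_0^T\Big(W_1(\mu_t,\varrho_{m(t)})+|F(m(t))|\Big)dt\le C\Big(1+\sup_{[0,T]}|m|\Big).
\end{equation}
In particular, every infinite-horizon equilibrium converges in $W_1$ to $\varrho_x$ for some zero $x$ of $F$, and every periodic equilibrium is stationary.
\end{theorem}

For bounded $\phi$, the right side of \eqref{main} is at most a constant. As $|F|$ is bounded below on compact sets that avoid its zeros, we obtain a turnpike property: for each $\epsilon>0$, the time spent at distance more than $\epsilon$ from the stationary equilibria is bounded independently of $T$.

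\begin{theorem}\label{thm:select}
Let Assumption~\ref{A} hold, let $\phi$ be bounded, and let $T=\infty$.
\begin{itemize}
\item[{\rm(i)}] If $\mu_0=\varrho_{x_0}$, then $\mu_t\to\varrho_{x_\infty}$, where $x_\infty$ is the limit of the solution of $\dot x=F(x)$, $x(0)=x_0$. This includes the network at rest, $\mu_0=\delta_0=\varrho_0$.
\item[{\rm(ii)}] Let $x_*$ be an isolated zero of $F$ and let $K>\lambda|x_*|/\bar\kappa$. Then $\mu_t\to\varrho_{x_*}$ for all $\mu_0\in\mathcal P_K$ sufficiently close to $\varrho_{x_*}$ if and only if $F$ changes sign from positive to negative at $x_*$.
\end{itemize}
\end{theorem}

The next proposition, proved in the appendix, shows the role of monotonicity.

\begin{proposition}\label{prop:sharp}
Fix $a,c,\beta,\rho$.
\begin{itemize}
\item[{\rm(i)}] For every $\nu$, some bounded Lipschitz $\phi$ admits a nonstationary periodic equilibrium. Its period can be made arbitrarily close to any given positive number.
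\item[{\rm(ii)}] For $\nu=\delta_1$, $\gamma=\bar P/c^2$ and $\mu_0=\frac12(\delta_{-1}+\delta_1)$, some bounded Lipschitz $\phi$ admits at least three equilibria on some finite horizon.
\end{itemize}
\end{proposition}

\subsection{A maximum principle for the drive}

For the rest of this section, Assumption~\ref{A} is in force. Fix an equilibrium, let $M$ be as in Lemma~\ref{lem:bounds}, and set
\[
\eta:=\frac{\nu_2\bar P}{2\alpha+\bar P},\qquad q_0:=\bar\kappa-\eta,\qquad q_1:=q_0+L,\qquad\Psi(x):=q_0x+\psi(x).
\]
Since $\eta<\bar P$, we have $q_0>0$. All difference quotients of $\Psi$ lie in $[q_0,q_1]$. We also define
\[
f(t):=\alpha\int_t^Te^{-\alpha(s-t)}y(s)ds,\qquad\varepsilon(t):=e^{-\lambda t}+e^{-\alpha(T-t)},
\]
so that $f'=\alpha(f-y)$.

\begin{lemma}\label{lem:identity}
The drive is Lipschitz. For almost every $t$, there is a measurable $q_t:[0,t]\to[q_0,q_1]$ such that
\begin{equation}\label{identity}
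y'(t)=\eta\big(y(t)-f(t)\big)+\int_0^tq_t(s)\lambda e^{-\lambda(t-s)}\big(y(t)-y(s)\big)ds+r(t),
\end{equation}
with $|r(t)|\le CM\varepsilon(t)$. If $T=\infty$ and $\mu_0=\varrho_{x_0}$, one can take $r(t)=q^0_te^{-\lambda t}(y(t)-\lambda x_0)$ with $q_t^0\in[q_0,q_1]$.
\end{lemma}

\begin{proof}
\emph{Step 1: the future.} Let $\zeta:=b+\eta m+\eta f/\alpha$. By \eqref{forward}, \eqref{mean} and the choice of $\eta$,
\[
\zeta'=\alpha\zeta+(\nu_2-\eta)(P-\bar P)m.
\]
If $T<\infty$, we integrate backward from $|\zeta(T)|\le CM$ and use \eqref{Pdecay} to get $|\zeta|+|\zeta'|\le CMe^{-\alpha(T-t)}$. If $T=\infty$, then $\zeta$ is a bounded solution of $\zeta'=\alpha\zeta$, so it vanishes. The definition of $y$ now reads
\begin{equation}\label{yPsi}
y(t)+\frac\eta\alpha f(t)=\E\Psi(U_t)+\zeta(t)+(P(t)-\bar P)m(t).
\end{equation}
The last two terms have derivatives bounded by $CMe^{-\alpha(T-t)}$, and $-\frac\eta\alpha f'=\eta(y-f)$. It remains to differentiate $\E\Psi(U_t)$.

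\emph{Step 2: the past.} We couple the laws $\mu_t$ by keeping the ages of the spikes fixed. Let $w(t):=\exp\int_0^t(P-\bar P)$. By \eqref{Pdecay}, both $w$ and $1/w$ are at most $C$, and
\begin{equation}\label{w}
|w'(t)|+|1-w(s)/w(t)|\le Ce^{-\alpha(T-t)},\qquad 0\le s\le t.
\end{equation}
By time reversal in \eqref{Uy}, for each $t$ the variable
\begin{equation}\label{hatU}
\hat U_t:=\frac{G_tU_0+Y_t}{w(t)},\qquad Y_t:=\int_0^tG_{t-s}\,(wy)(s)ds,
\end{equation}
has law $\mu_t$. Let $\pi$ be the random probability measure on $(0,\infty)$ with $\pi((\tau,\infty))=G_\tau$. Its expectation is $\lambda e^{-\lambda\tau}d\tau$. Writing $G_{t-s}=1-\pi((0,t-s])$ and using Fubini's theorem, we find that $Y$ is Lipschitz, with
\[
Y_t'=(wy)(t)-\int_{(0,t]}(wy)(t-\tau)\pi(d\tau).
\]
Put $D_t:=\int_{(0,t]}(y(t)-y(t-\tau))\pi(d\tau)$. Then
\[
\Big(\frac Yw\Big)'(t)=D_t+G_ty(t)+\int_{(0,t]}\Big(1-\frac{w(t-\tau)}{w(t)}\Big)y(t-\tau)\pi(d\tau)-\frac{w'(t)}{w(t)^2}Y_t.
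\]
We have $|Y_t|\le CM$, and the variation measure of $G_tU_0/w(t)$ is at most $C(\pi(dt)+G_tdt)$. With \eqref{w}, this gives
\begin{equation}\label{dU}
d\hat U_t=D_tdt+dR_t,\qquad\E\int_{(t_1,t_2]}|dR_t|\le CM\int_{t_1}^{t_2}\varepsilon(t)dt\quad\text{for all }t_1<t_2.
\end{equation}

\emph{Step 3: the nonlinearity.} On bounded intervals, the paths of $\hat U$ are Lipschitz apart from finitely many jumps. Hence $d\Psi(\hat U_t)=k_t\,d\hat U_t$ with a jointly measurable $k_t\in[q_0,q_1]$. Indeed, take the ratio of the derivatives or of the jumps where it is defined, and $q_0$ elsewhere. By \eqref{dU}, $\E\Psi(U_t)$ is Lipschitz, and its derivative differs from $\E[k_tD_t]$ by at most $CM\varepsilon(t)$.

For fixed $t$, the measure $\E[k_t\pi(d\tau)]$ has a density with values in $[q_0,q_1]$ with respect to $\lambda e^{-\lambda\tau}d\tau$. Calling this density $q_t(t-\tau)$, we obtain \eqref{identity}.

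For the last assertion, take \eqref{special} as $\hat U_t$. Then $\hat U_t'=D_t+G_t(y(t)-\lambda x_0)$, and the same argument applies with $q_t^0:=e^{\lambda t}\E[k_tG_t]$.
\end{proof}

The weights $q_t$ depend on the equilibrium, and we know nothing about them except their bounds. We therefore replace them by envelopes. Choose $M_0=CM$ with $|y|\le M_0$ and $|r|\le M_0\varepsilon$. Put $\lambda_-:=\lambda q_0/q_1$ and $\lambda_+:=\lambda q_1/q_0$, and define
\begin{gather*}
f^\pm(t):=f(t)\pm\frac{M_0}\eta e^{-\alpha(T-t)},\qquad S^+:=\max\{y,f^+\},\qquad S^-:=\min\{y,f^-\},\\
(g^+)'=\max_{\ell\in[\lambda_-,\lambda_+]}\ell\,(y-g^+),\qquad(g^-)'=\min_{\ell\in[\lambda_-,\lambda_+]}\ell\,(y-g^-),\qquad g^\pm(0)=\pm M_0\Big(1+\frac1{q_0}\Big).
\end{gather*}
All these functions are Lipschitz and bounded by $CM$, and $(f^\pm)'=\alpha(f^\pm-y)$.

\begin{lemma}\label{lem:envelope}
\begin{itemize}
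\item[{\rm(i)}] For almost every $t$, there are $\tilde f\in[f^-,f^+]$, $\tilde g\in[g^-,g^+]$ and $\tilde q\in[q_0,q_1]$ with
\begin{equation}\label{reduced}
y'=\eta(y-\tilde f)+\tilde q(y-\tilde g).
\end{equation}
\item[{\rm(ii)}] If $S^+(t_0)\ge g^+(t_0)$, then after $t_0$ we have $S^+\ge g^+$ and, almost everywhere, $(S^+)'\ge\alpha(S^+-y)\ge0$. The same holds for $S^-$ and $g^-$ with all inequalities reversed.
\end{itemize}
If $T=\infty$ and $\mu_0=\varrho_{x_0}$, both statements also hold with $g^\pm(0)=\lambda x_0$.
\end{lemma}

\begin{proof}
(i) Fix $t$ and write $r(t)=\vartheta\varepsilon(t)$ with $|\vartheta|\le M_0$. Take $\tilde f:=f(t)-\vartheta e^{-\alpha(T-t)}/\eta$. The rest of $r(t)$ equals $q^0e^{-\lambda t}(y(t)-g_0)$, with $q^0=q_0$ and $g_0=y(t)-\vartheta/q_0\in[g^-(0),g^+(0)]$. In the special case, Lemma~\ref{lem:identity} gives this form directly, with $q^0=q_t^0$, $g_0=\lambda x_0$ and $\tilde f=f(t)$. For $s\in[0,t]$, let
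\[
Q(s):=q^0+\int_0^sq_t(u)\lambda e^{\lambda u}du,\qquad g(s):=\frac1{Q(s)}\Big(q^0g_0+\int_0^sq_t(u)\lambda e^{\lambda u}y(u)du\Big).
\]
Then $q_0\le e^{-\lambda s}Q(s)\le q_1$, and \eqref{identity} is \eqref{reduced} with $\tilde q=e^{-\lambda t}Q(t)$ and $\tilde g=g(t)$. Moreover, $g'=(Q'/Q)(y-g)$ with $Q'/Q\in[\lambda_-,\lambda_+]$. Scalar comparison gives $g^-\le g\le g^+$ on $[0,t]$.

(ii) Let $v:=(g^+-S^+)_+$. Almost everywhere on $\{f^+\ge y\}$, we have $(S^+)'=\alpha(S^+-y)$. On $\{y>f^+\}$, we have $S^+=y$, and \eqref{reduced} gives $(S^+)'\ge-q_1v$. In both cases,
\[
(S^+)'\ge\alpha(S^+-y)-q_1v.
\]
Where $v>0$, we have $g^+>y$ and hence $(g^+)'\le0$. Thus $v'\le q_1v$ almost everywhere. Since $v(t_0)=0$, it follows that $v=0$ after $t_0$. The statement for $S^-$ is symmetric.
\end{proof}

\subsection{Convergence and selection}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
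We first show that
\begin{equation}\label{BV}
\int_0^T|y'(t)|dt\le CM.
\end{equation}
Let $t^+$ be the first time at which $S^+\ge g^+$, and $t^-$ the first time at which $S^-\le g^-$. Either is set to $T$ if there is no such time. By symmetry, we may suppose that $t^+\le t^-$.

On $[0,t^-)$, both $y$ and $f^-$ exceed $g^-$. Hence $(g^-)'=\lambda_-(y-g^-)>0$, and \eqref{reduced} gives
\[
y'\le(\eta+q_1)(y-g^-)=\frac{\eta+q_1}{\lambda_-}(g^-)'.
\]
The positive variation of $y$ on this interval is therefore at most $CM$. Since $|y|\le CM$, so is its total variation.

On $(t^-,T)$, both parts of Lemma~\ref{lem:envelope}(ii) apply. The numbers $y,\tilde f,\tilde g$ all lie in $[S^-,S^+]$, and $(S^+-S^-)'\ge\alpha(S^+-S^-)$. Consequently,
\[
|y'|\le(\eta+q_1)(S^+-S^-)\le\frac{\eta+q_1}\alpha(S^+-S^-)'.
\]
The integral of the right side is at most $CM$. This proves \eqref{BV}.

Next, let
\[
\delta(t):=\int_0^t\lambda e^{-\lambda\tau}|y(t)-y(t-\tau)|d\tau\le\int_0^te^{-\lambda(t-s)}|y'(s)|ds.
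\]
By \eqref{BV}, $\int_0^T\delta\le CM$. Since $\E|D_t|\le\delta(t)$, the coupling \eqref{dU} gives $\operatorname{Len}(\mu)\le CM$. In particular, $\int_0^T|m'|\le CM$.

By \eqref{hatU} and \eqref{w}, we have $\E|\hat U_t-y(t)Z/\lambda|\le\delta(t)/\lambda+CM\varepsilon(t)$. Taking means gives the same bound for $|m(t)-y(t)/\lambda|$. As $\E Z=1$, we conclude that
\[
\int_0^TW_1(\mu_t,\varrho_{m(t)})dt\le\int_0^T\E|\hat U_t-m(t)Z|dt\le CM.
\]
The function $b'$ is bounded by $CM$ and satisfies $b''=\alpha b'+\nu_2(Pm)'$. Integrating backward yields $\int_0^T|b'|\le CM+C\int_0^T|(Pm)'|\le CM$. By \eqref{mean} and \eqref{F},
\[
F(m)=m'-\frac{b'}\alpha+\frac{\nu_2}\alpha(P-\bar P)m+\big(\E\psi(mZ)-I\big).
\]
The last term is at most $LW_1(\mu_t,\varrho_{m(t)})$ in absolute value, so \eqref{main} follows.

If $T=\infty$, finite length implies that $\mu_t$ and $m(t)$ converge. The integrand in \eqref{main} then converges as well, and its limit must be zero.
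\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Here $f^\pm=f$. With $\Lambda:=(1+\eta/\alpha)\lambda$, equations \eqref{yPsi} and \eqref{F} give
\begin{equation}\label{balance}
y(t)+\frac\eta\alpha f(t)=\E\Psi(U_t),\qquad\E\Psi(xZ)=\Lambda x+F(x).
\end{equation}
We claim that $y(t_1)\ge g^+(t_1)$ implies $f(t_1)\ge y(t_1)$. Suppose instead that $y(t_1)>f(t_1)$. As long as $y>f$, Lemma~\ref{lem:envelope}(ii) shows that $y=S^+$ is nondecreasing, so $(y-f)'\ge\alpha(y-f)$. Then $y-f$ grows without bound, which is impossible.

This yields a barrier principle. Suppose that $g^+(t_0)\le\lambda\bar x$ and that, for every $t\ge t_0$,
\begin{equation}\label{barrier}
y\le\lambda\bar x\ \text{ on }[t_0,t)\quad\Longrightarrow\quad\E\Psi(U_t)<\Lambda\bar x.
\end{equation}
Then $y<\lambda\bar x$ on $[t_0,\infty)$. Indeed, let $t_1\ge t_0$ be the first time with $y(t_1)\ge\lambda\bar x$. The equation for $g^+$ gives $g^+(t_1)\le\lambda\bar x$, so $f(t_1)\ge y(t_1)\ge\lambda\bar x$ by the claim. By \eqref{balance}, $\E\Psi(U_{t_1})\ge\Lambda\bar x$, contrary to \eqref{barrier}. Lower barriers are obtained symmetrically. Since $m'=y-\lambda m$, barriers for $y/\lambda$ also bound the limit of $m$.

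(i) If $F(x_0)=0$, the equilibrium is stationary by uniqueness. By symmetry, suppose that $F(x_0)>0$. As $F(x)\to-\infty$ when $x\to\infty$, the point $x_\infty$ is the smallest zero of $F$ above $x_0$. Take $t_0=0$ and $g^\pm(0)=\lambda x_0$. If $y\le\lambda x_\infty$ on $[0,t)$, then \eqref{special} gives
\[
\E\Psi(U_t)\le\E\Psi(x_\infty Z)-q_0(x_\infty-x_0)e^{-\lambda t}<\Lambda x_\infty.
\]
If $y\ge\lambda x_0$ on $[0,t)$, then $\E\Psi(U_t)\ge\E\Psi(x_0Z)>\Lambda x_0$. Hence $\lambda x_0<y<\lambda x_\infty$ at all times. By Theorem~\ref{thm:length}, $m$ converges to a zero of $F$ in $[x_0,x_\infty]$, which must be $x_\infty$.

(ii) Necessity follows from (i). For sufficiency, choose $\epsilon>0$ with $(x-x_*)F(x)<0$ for $0<|x-x_*|\le\epsilon$, and let $\bar x:=x_*+\epsilon$. Suppose that
\begin{equation}\label{close}
|y-\lambda x_*|\le\lambda\epsilon/2\quad\text{on }[0,t_0].
\end{equation}
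Since $M\le C$, we get $g^+(t_0)\le\lambda(x_*+\epsilon/2)+Ce^{-\lambda_-t_0}$. If also $y\le\lambda\bar x$ on $[t_0,t)$, then \eqref{hatU} gives $\hat U_t\le\bar xZ+(K+\lambda|\bar x|/\bar\kappa)G_t$. Therefore
\[
\E\Psi(U_t)\le\Lambda\bar x+F(\bar x)+q_1(K+\lambda|\bar x|/\bar\kappa)e^{-\lambda t_0}.
\]
As $F(\bar x)<0$, we can fix $t_0$, independently of $\mu_0$, so large that \eqref{close} makes $x_*+\epsilon$ an upper barrier and, symmetrically, $x_*-\epsilon$ a lower barrier. By the continuity established in the proof of Theorem~\ref{thm:unique}, \eqref{close} holds for all $\mu_0\in\mathcal P_K$ near $\varrho_{x_*}$. The limit of $m$ is then a zero of $F$ within $\epsilon$ of $x_*$, so it equals $x_*$.
\end{proof}

\section{Approximate Nash Equilibrium}\label{sec:nash}

We now return to \eqref{ndyn}, with $n\ge2$, $T<\infty$ and $|u_i|\le K$. Let $(m,I)$ be the equilibrium for $\mu_0=\frac1n\sum_i\delta_{u_i}$. Steep synapses can amplify sampling errors over long horizons. To prevent this, each neuron observes the empirical averages and cancels the mismatch in its own input:
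\begin{equation}\label{nstrategy}
\theta^{*,i}_t:=\theta^*(t,U_t^i)-\frac{\Delta^i_t}c,\qquad\Delta^i_t:=a(\bar U_t-m(t))+\frac1n\sum_{j\ne i}\psi(U^j_t)-I(t).
\end{equation}
When one neuron deviates, the others keep these feedback rules.

\begin{theorem}\label{thm:nash}
Let Assumption~\ref{A} hold and let $\phi$ be bounded. Then
\[
J_i(\boldsymbol\theta^*)\le\inf_{\theta\in\mathcal A}J_i(\theta,\boldsymbol\theta^{*,-i})+\frac{C(1+T)}{\sqrt n},\qquad i=1,\dots,n.
\]
\end{theorem}

\begin{proof}
Compensating the synaptic jumps, we rewrite \eqref{ndyn} as
\[
dU^j_t=\big[-a(U_t^j-m)+I+\Delta_t^j+c\theta_t^j\big]dt-\int zU^j_{t-}N^j(dt,dz)+d\mathcal M^j_t.
\]
The martingale $\mathcal M^j$ has no common jumps with $N^j$, and $d\langle\mathcal M^j\rangle_t\le(C/n)dt$. Suppose that $dX=(v-kX)dt-\int zX_-N^j(dt,dz)+d\mathcal M$, where $k\ge a/2$ and $\mathcal M\in\{0,\mathcal M^j\}$. By It\^o's formula,
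\begin{equation}\label{dissip}
\frac d{dt}\E X_t^2\le-\frac a2\E X_t^2+\frac2a\E v_t^2+\frac Cn.
\end{equation}
Call a process small if its second moment is at most $C/n$ at all times.

Let $\check U^j$ be the optimally controlled solution of \eqref{rep}, started from $u_j$ and driven by $N^j$. These processes are independent and bounded by $C$. The averages of $\E\check U^j$ and $\E\psi(\check U^j)$ over $j$ are $m$ and $I$.

Let neuron $i$ use $\theta\in\mathcal A$. For $j\ne i$, estimate \eqref{dissip} with $k=\kappa$ and $v=0$ shows that $U^j-\check U^j$ is small. Hence $\bar U-m-U^i/n$ and $\Delta^i-aU^i/n$ are small.

Let $\tilde U$ solve \eqref{rep} from $u_i$, with control $\theta$ and noise $N^i$. Put $H:=1+T+\|\theta\|^2$ and $|X|_*^2:=\E[\int_0^TX_t^2dt+X_T^2]$. By \eqref{dissip}, $|\tilde U|_*^2\le CH$. The difference $U^i-\tilde U$ satisfies \eqref{dissip} with $k=a(1-1/n)$ and with $v-a\tilde U/n$ small. Thus $|U^i-\tilde U|_*^2\le CH/n$, and so $|(U^i-\bar U)-(\tilde U-m)|_*^2\le CH/n$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:best} give
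\begin{equation}\label{lower}
J_i(\theta,\boldsymbol\theta^{*,-i})\ge\mathcal J(\theta,\tilde U-m)-CHn^{-1/2}\ge V(0,u_i)-CHn^{-1/2}.
\end{equation}

If neuron $i$ also follows \eqref{nstrategy}, then $U^i-\check U^i$, $\bar U-m$ and $\theta^{*,i}-\theta^*(\cdot,\check U^i)$ are small. Since $\theta^*(\cdot,\check U^i)$ is bounded by $C$, we obtain
\[
J_i(\boldsymbol\theta^*)\le V(0,u_i)+C(1+T)n^{-1/2}\le C(1+T).
\]
Finally, $J_i(\theta,\boldsymbol\theta^{*,-i})\ge(1-\frac{\rho^2}{4\beta})\|\theta\|^2$. Every profitable deviation therefore has $H\le C(1+T)$, and \eqref{lower} completes the proof.
\end{proof}

\appendix
\section{Proofs of Auxiliary Results}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
(i) Let $X:=U-m$. Between spikes, \eqref{mean} gives $X'=-\kappa X+\nu_1m$, where $\kappa\ge a_0$. A spike replaces $X$ by the convex combination $(1-z)X+z(-m)$. Hence $|X|\le\max\{2K,M,\nu_1M/a_0\}$, which bounds $U$ and $I$. Also,
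\[
b(t)=-\nu_2\int_t^Te^{-\alpha(s-t)}P(s)m(s)ds.
\]
The bounds on $b$, $y$ and $m'$ follow.

(ii) Let $p'=p^2+(\alpha+\nu_1)p-\nu_2P$ with $p(T)=0$. Solved backward, this equation has a bounded nonnegative solution on $[0,T]$. The function $v:=b+pm$ satisfies $v'=(\alpha+p)v+pI$ and $v(T)=0$. Therefore
\[
|v(t)|\le\|\psi\|_\infty\int_t^Tp(s)e^{-\int_t^sp}ds\le\|\psi\|_\infty.
\]
Now $m'=-(\nu_1+p)m+v+I$ gives $|m|\le\max\{K,2\|\psi\|_\infty/\nu_1\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In both parts, $P\equiv\bar P$. Put $\Theta:=\nu_2\bar P$. For $d>0$, consider the linear system
\begin{equation}\label{linear}
\tilde m'=k_1\tilde m+\tilde b-k_2\tilde v,\qquad\tilde b'=\Theta\tilde m+\alpha\tilde b,\qquad\tilde v'=\tilde m-d\tilde v.
\end{equation}
Its characteristic polynomial is
\[
\chi(s)=(s-\alpha)\big[(s-k_1)(s+d)+k_2\big]-\Theta(s+d).
\]
The map $(k_1,k_2)\mapsto\chi$ is an affine bijection onto the real monic cubics with $\chi(\alpha)=-\Theta(\alpha+d)$. Given $\omega>0$ and $\varsigma\in\R$, we can thus choose $(k_1,k_2)$, smoothly in $\varsigma$, so that the eigenvalues are
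\begin{equation}\label{roots}
\varsigma\pm\mathrm i\omega\qquad\text{and}\qquad s_1=\alpha+\frac{\Theta(\alpha+d)}{(\alpha-\varsigma)^2+\omega^2}>0.
\end{equation}

(i) Take $d=2\lambda-\nu_2$. Every quadratic $\psi(x)=\psi_0+\psi_1x+\psi_2x^2$ comes from a quadratic $\phi$. For such $\psi$, system \eqref{forward} closes on $m$, $b$ and the variance $\Sigma$ of $U$:
\begin{equation}\label{moments}
m'=-\nu_1m+b+\psi(m)+\psi_2\Sigma,\qquad b'=\alpha b+\Theta m,\qquad\Sigma'=-d\Sigma+\nu_2m^2.
\end{equation}
Choose $\psi_2=-k_2/(2\nu_2)$ and $\psi'(1)=\nu_1+k_1$. Then choose $\psi(1)$ so that $(1,-\Theta/\alpha,\nu_2/d)$ is a rest point. In the variables $(m,b,\Sigma/(2\nu_2))$, the linearization there is \eqref{linear}.

We use the Hopf bifurcation theorem in the following form (see \cite{MM76}). Suppose that, in a smooth family of vector fields, a simple pair of eigenvalues at a rest point crosses the imaginary axis at $\pm\mathrm i\omega$ with nonzero speed, and no other eigenvalue lies on that axis. Then there are nonconstant periodic orbits converging to the rest point, with parameters converging to the crossing value and periods converging to $2\pi/\omega$. By \eqref{roots}, this applies at $\varsigma=0$.

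Take such an orbit, so close to the rest point that $y:=m'+\lambda m$ satisfies $|y|\le2\lambda$. Let $\mu_t$ be the law of $\int_0^\infty G_\tau y(t-\tau)d\tau$. As in \eqref{special}, these periodic laws are the marginals of \eqref{Uy} started from $\mu_0$. They are supported in $[-2\lambda/\bar\kappa,2\lambda/\bar\kappa]$.

Their mean and variance are periodic solutions of $m'=y-\lambda m$ and of the last equation in \eqref{moments}. Such solutions are unique, so they are the components $m$ and $\Sigma$ of the orbit. The first equation of \eqref{moments} then says that $y=\bar\kappa m+b+\E\psi(U_t)$. By Lemma~\ref{lem:forward}, we have an equilibrium. It is nonstationary, since a periodic orbit with constant $m$ is constant. Finally, extend $\phi$ by constants outside $[-2\lambda/\bar\kappa,2\lambda/\bar\kappa]$. This makes it bounded and Lipschitz, and does not change $\psi$ on that interval.

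(ii) Here $\psi=\phi$ and $\nu_1=\nu_2=1$. Take $d=\bar\kappa$, $\omega=1$, and $\varsigma$ so large that $\varsigma>s_1$. For the solution of \eqref{linear} started from $(0,1,0)$, the Laplace transform of $\tilde b$ is $[(s-k_1)(s+d)+k_2]/\chi(s)$. At $s=\varsigma\pm\mathrm i$, the numerator equals $\Theta(s+d)/(s-\alpha)\ne0$. The oscillating mode therefore dominates, and we can fix $T$ with $\tilde b(T)<0$.

Let $k_0:=1+k_1+k_2$. Choose an odd, smooth, compactly supported $\phi$ with
\[
\phi'(0)=k_0,\qquad\phi'(e^{-\bar\kappa t})=k_0-k_2e^t\quad\text{for }t\in[0,T].
\]
By symmetry, the solution of \eqref{forward} with $\xi=0$ has $y=m=I=b=0$. Since $\phi''$ is bounded, Taylor's formula and Gronwall's lemma in \eqref{Phi} show that the solution is differentiable in $\xi$ at $0$. Denote the derivatives by $\dot y,\dot m,\dot I,\dot b,\dot U$, and put $Y(t):=\int_0^te^{-\bar\kappa(t-s)}\dot y(s)ds$.

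With probability $e^{-t}$ there is no spike before $t$, and then $U_t=\pm e^{-\bar\kappa t}$ and $\dot U_t=Y(t)$. Otherwise, $U_t=0$. Hence
\[
\dot I=\E[\phi'(U_t)\dot U_t]=k_0\dot m-k_2Y.
\]
By \eqref{mean}, the triple $(\dot m,\dot b,Y-\dot m)$ solves \eqref{linear} from $(0,1,0)$. So $\xi\mapsto b(T;\xi)$ vanishes at $0$ with negative derivative.

On the other hand, $m'=-m+b+I$ and $b'=\alpha b+\Theta m$, with $I$ bounded uniformly in $\xi$. Thus $b(T;\xi)=\ell\xi+O(1)$ as $|\xi|\to\infty$, for some $\ell\ge e^{\alpha T}$. This function therefore has a positive and a negative zero as well, and Lemma~\ref{lem:forward} gives three equilibria.
\end{proof}

\end{document}
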